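# Client Equilibrium in Federated Learning With Differential Privacy: A Proof Without Calculus

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang, Wu, Sun, Ma, and Chen model federated learning (FL) with differential privacy (DP) as a Stackelberg game. Their central theorem states that the game among two or more clients, with a positive reward and positive linear costs, has a unique pure Nash equilibrium, and gives it in closed form. We prove this theorem at full strength from one factorization and the fact that a sum of positive parts is a largest subset sum. The proof uses no derivatives, concavity, intermediate value theorem, or sorting. It expresses the total batchsize as a maximum over sets of clients, which makes monotonicity in the client set immediate. We also examine their two accompanying bounds. The server's approximation guarantee is false as printed, and we prove a corrected version. The convergence bound has a short proof for smooth Polyak–Łojasiewicz losses when clipping is inactive and gradients are bounded along the iterates, with one constant changed.**

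***Index Terms*—Federated learning, differential privacy, Stackelberg game, Tullock contest.**

## I. Introduction

An FL server has to pay for the data that its clients use in training. Under DP this data matters twice, since a larger batch reduces both the sampling error and the privacy noise. Huang et al. [1] let the server divide a reward through a Tullock contest [2], and let each client choose its batchsize in response.

Their analysis rests on the description of the clients' equilibrium in [1, Theorem 3]. It solves the second stage of the game and underlies both of their game-solving algorithms, so we take it as the main theorem.

The simplest earlier proof known to us is the share function argument of Cornes and Hartley [3], in the form given by Arnosti and Weinberg [4]. It has two steps. First, it uses differentiation and concavity to express each share in terms of the total, after excluding profiles with a lone participant. Second, it uses continuity and strict monotonicity to show that exactly one total makes the shares sum to one. This determines the total only implicitly.

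We keep that outline and replace each step by an identity. The results are as follows:

- *The equilibrium theorem at full strength:* The gain from a deviation factors into two linear terms times a positive quantity, so its sign can be read off. The equation for the total is then solved explicitly (Theorem 1). The monotonicity theorem and the correctness of the equilibrium algorithm in [1] follow directly.
- *The server's guarantee:* For positive parameters, the factor in [1, Theorem 6] is valid once its ratio of privacy budgets is squared (Theorem 2). Without a correction it fails for three clients (Proposition 1).
- *The convergence bound:* We derive the bound of [1, Theorem 2], with a different variance constant, under Assumption 1 below. This assumption covers inactive clipping with gradients bounded along the iterates. The printed constant follows when the learning rate is at most four times the strong convexity parameter.

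Section II gives the model, and Section III solves the two stages. Section IV treats convergence. Section V discusses earlier work, and Section VI concludes. No result of [1] is used in any proof.

## II. System Model

### A. Client's Utility Function

There is a set $\mathcal K$ of $K\ge2$ candidate clients. Client $k$ has a unit data cost $s_k>0$, a response time $t_k>0$, a non-IID degree $\lambda_k\in[0,\lambda_{\max})$, and a privacy budget $\epsilon_k\in(0,\epsilon_{\max}]$. Its discrimination parameters and normalized cost are

$$\alpha_k=1-\Big(\frac{\lambda_k}{\lambda_{\max}}\Big)^2,\qquad \nu_k=1-\Big(1-\frac{\epsilon_k}{\epsilon_{\max}}\Big)^2,\qquad L_k=\frac{s_k}{\alpha_k\nu_k}.$$

We write $L(S)=\sum_{k\in S}L_k$, $t(S)=\max_{k\in S}t_k$, and $x_+=\max\{x,0\}$.

Given a reward $R>0$, each selected client chooses a real batchsize $B_k\ge0$. Let $B=\sum_kB_k$ be the total and $p_k=B_k/B$ the share of client $k$. Its utility is

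$$U_k=\alpha_k\nu_kRp_k-s_kB_k. \tag{1}$$

No reward is paid when $B=0$.

### B. Server's Cost

Suppose that the clients in $\mathcal N^*$ participate for $T$ global iterations. The cost defined in [1, (15) and (16)] is

$$\mathcal C=c_1+\frac{c_2}{B^2}\sum_{k\in\mathcal N^*}\frac1{\epsilon_k^2}+c_3\frac{|\mathcal N^*|}{B}+c_4\Big(\sum_{k\in\mathcal N^*}p_k\lambda_k\Big)^2+\gamma_5TR\sum_{k\in\mathcal N^*}p_k\alpha_k\nu_k. \tag{2}$$

The first four terms model the accuracy loss, and the last is the payment with weight $\gamma_5>0$. For a fixed task, $c_1,\dots,c_4$ are positive and depend only on $T$. We need nothing else about them.

### C. Stackelberg Game Formulation

*Stage I:* The server chooses $\mathcal N\subseteq\mathcal K$ with $|\mathcal N|\ge2$, a reward $R>0$, and an integer $1\le T\le D_{total}/t(\mathcal N^*)$ to minimize (2). Here $D_{total}$ is the time budget.

*Stage II:* The clients in $\mathcal N$ play a Nash equilibrium for the utilities (1), in pure strategies as in [1]. The participants form the set $\mathcal N^*=\{k:B_k>0\}$.

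## III. Equilibrium of the Clients and Approximation for the Server

We proceed by backward induction.

### A. Stage II: The Clients' Equilibrium

For $|\mathcal N|\ge2$, define

$$Y=Y(\mathcal N)=\max_{\emptyset\ne S\subseteq\mathcal N}\frac{|S|-1}{L(S)}>0. \tag{3}$$

The following statement contains all of [1, Theorem 3]. Ties among the costs are allowed.

***Theorem 1:*** For $R>0$ and $|\mathcal N|\ge2$, the profile $B_k=RY(1-L_kY)_+$ is a Nash equilibrium, and it has the following properties:

- *Property 1:* $|\mathcal N^*|\ge2$.
- *Property 2:* $B_k=0$ for $k\notin\mathcal N^*$, and
$$B=\frac{R(|\mathcal N^*|-1)}{L(\mathcal N^*)},\qquad B_k=B\Big[1-\frac{L_k(|\mathcal N^*|-1)}{L(\mathcal N^*)}\Big]\quad(k\in\mathcal N^*).$$
- *Property 3:* $\max_{k\in\mathcal N^*}L_k<L(\mathcal N^*)/(|\mathcal N^*|-1)$.
- *Property 4:* If $k\in\mathcal N$ and $L_k\le\max_{j\in\mathcal N^*}L_j$, then $k\in\mathcal N^*$.
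- *Property 5:* The equilibrium, and hence $\mathcal N^*$, is unique.

*Proof:* The zero profile is not an equilibrium, since an arbitrarily small batch wins share one. Consider any profile with total $B=Ry>0$.

Client $k$ can move the total to $zB>0$ exactly when $z\ge1-p_k$. Its share then becomes $1-(1-p_k)/z$ and its batchsize changes by $(z-1)B$. By (1), it gains

$$\frac{s_kB}{z}\,(z-1)(z_k-z),\qquad\text{where } z_k=\frac{1-p_k}{L_ky}. \tag{4}$$

This is positive exactly when $z$ lies strictly between $1$ and $z_k$. The client can always raise the total, and can lower it exactly when $p_k>0$. So it has no profitable move if and only if $z_k\le1$, with equality when $p_k>0$. That is,

$$p_k=(1-L_ky)_+. \tag{5}$$

(Under (5) we have $p_k<1$, so the omitted move to total zero is unavailable.) The equilibria are therefore the profiles $B_k=Ry(1-L_ky)_+$ with $y>0$ and

$$\sum_{k\in\mathcal N}(1-L_ky)_+=1. \tag{6}$$

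A sum of positive parts is the largest subset sum. Thus (6) says that $|S|-yL(S)\le1$ for every nonempty $S\subseteq\mathcal N$, with equality for some $S$. By (3), this says exactly that $y=Y$, which proves existence and Property 5.

By (5), all shares are below one and $\mathcal N^*=\{k\in\mathcal N:L_k<1/Y\}$. This gives Properties 1 and 4. Equation (6) now reads $Y=(|\mathcal N^*|-1)/L(\mathcal N^*)$, which gives Properties 2 and 3. ∎

*Remark 1:* Table I compares this proof with the one in [4]. The proof of Theorem 1 is complete at this point, and the rest of the article concerns the other results of [1].

**TABLE I. Steps in the two proofs**

| Task | Proof in [4] | Proof above |
|---|---|---|
| Exclude a lone participant | Separate argument | Case $z_k=0$ of (4) |
| Necessity of (5) | First derivative | Sign of (4) |
| Sufficiency of (5) | Second derivative and concavity | The same sign |
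| Existence of the total | Continuity and a limit | (6) is equivalent to $y=Y$ |
| Uniqueness of the total | Strict monotonicity | The same equivalence |
| Value of the total | Implicit root | Formula (3) |

The number $Y=B/R$ is called the conversion rate in [1]. The next two corollaries recover Theorems 5 and 4 of that paper.

***Corollary 1:*** If $\tilde{\mathcal N}\subseteq\mathcal N$ and $|\tilde{\mathcal N}|\ge2$, then $Y(\tilde{\mathcal N})\le Y(\mathcal N)$.

*Proof:* Every subset of $\tilde{\mathcal N}$ is a subset of $\mathcal N$. ∎

Algorithm 2 of [1] sorts the costs as $L_1\le L_2\le\cdots$ and admits clients 1 and 2. It then admits $i=3,4,\dots$ for as long as $(i-1)L_i<L_1+\dots+L_i$, and outputs the batchsizes in Property 2.

***Corollary 2:*** This algorithm returns the equilibrium, using $O(|\mathcal N|)$ operations after sorting.

*Proof:* Client $i$ participates if and only if $L_iY<1$. By (3), this means that $\sum_{k\in S}(L_i-L_k)<L_i$ for every $S$. The largest such sum is $\sum_{k<i}(L_i-L_k)$, so the condition is the algorithm's test. By Properties 1 and 4, the participants form an initial segment containing clients 1 and 2. A running sum gives the operation count. ∎

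### B. Stage I: The Server's Approximation Guarantee

Algorithm 3 of [1] examines the pools

$$\mathcal K_1=\mathcal K,\qquad \mathcal K_{i+1}=\{k\in\mathcal K_i:t_k<t(\mathcal K_i^*)\},$$

for as long as they contain at least two clients. It optimizes $(T,R)$ for each pool and returns the cheapest result. Denote this cost by $\mathcal C^{alg}$, and the optimum of Stage I by $\mathcal C^{opt}$.

In this subsection, Stage I is assumed feasible and all $\lambda_k$ are positive. With extrema taken over $\mathcal K$, put

$$E=\frac{\max\epsilon_k}{\min\epsilon_k},\qquad A=\frac{\max\alpha_k\nu_k}{\min\alpha_k\nu_k}.$$

In this notation, [1, Theorem 6] asserts that $\mathcal C^{alg}<M_0\,\mathcal C^{opt}$, where $M_0=\max\{1,\kappa_7,\kappa_8,\kappa_9\}$ and

$$\kappa_7=KE,\qquad \kappa_8=\Big(\frac{\max\lambda_k}{\min\lambda_k}\Big)^2,\qquad \kappa_9=KA\,\frac{\max L_k}{\min L_k}.$$

***Theorem 2:*** We have $\mathcal C^{alg}<M\,\mathcal C^{opt}$ for every $M>1$ such that

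$$M\ge\kappa_8,\qquad 2M^2\ge KA,\qquad 2M^3\ge KE^2A^2. \tag{7}$$

In particular, $M_0$ is a valid factor if $\kappa_7$ is replaced by $KE^2$. It is valid unchanged if $\min\{E,A\}\le2K^2$.

*Proof:* Take an optimal strategy, with participants $O$, iteration number $T$, reward $R$, and total batchsize $B$. Let $\mathcal K_i$ be the last pool containing $O$. Then $t(\mathcal K_i^*)\le t(O)$, since otherwise $\mathcal K_{i+1}$ would contain $O$ and be a later pool. Hence $T$ is feasible for $\mathcal K_i$. Moreover, (3) gives

$$Y(\mathcal K_i)\ge\frac{|O|-1}{L(O)}=\frac BR.$$

Offer this pool the reward $MR/A$ for $T$ iterations. Its total batchsize is at least $MB/A$. Since $|O|\ge2$ and shares sum to one, the five terms of (2) are at most

$$1,\qquad \frac{KE^2A^2}{2M^2},\qquad \frac{KA}{2M},\qquad \kappa_8,\qquad M$$

times their respective values at the optimum. By (7), each factor is at most $M$, and the first is strictly smaller. The algorithm does at least as well as this offer, which proves the bound.

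In both special cases $M\ge KA\ge2$ and $M\ge\kappa_8$, so only the last condition in (7) needs checking. In the first case, $M^3\ge KE^2(KA)^2$. In the second, $2M_0^3\ge2K^3EA\max\{E,A\}\ge KE^2A^2$. ∎

***Proposition 1:*** For the cost (2) and $K=3$, the ratio $\mathcal C^{alg}/(M_0\,\mathcal C^{opt})$ is unbounded over choices of the client parameters and $\gamma_5$.

*Proof:* Let every $t_k$ equal $D_{total}$, so that $T=1$, and fix $c_1,\dots,c_4$, $\lambda_{\max}$, and $\epsilon_{\max}$. For $0<\theta<1/2$, set $\gamma_5=\theta^{-2}$ and

$$\epsilon_1=\epsilon_2=\epsilon_{\max},\qquad \alpha_1=\alpha_2=\theta^2,\qquad \epsilon_3=\theta\epsilon_{\max},\qquad \alpha_3=\frac1{2-\theta}.$$

The products $\alpha_k\nu_k$ are $\theta^2,\theta^2,\theta$. Take $s_k=\alpha_k\nu_k$, so that every $L_k=1$. Then $E=A=1/\theta$ and $\kappa_8=(1+\theta)(2-\theta)<3$. Hence $M_0=3/\theta$.

The algorithm examines only the full pool, where $p_k=1/3$ and $R=3B/2$. The privacy and payment terms of client 3 give

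$$\mathcal C^{alg}\ge\frac{c_2}{\epsilon_{\max}^2\theta^2B^2}+\frac{B}{2\theta}\ge\min\Big\{\frac{c_2}{\epsilon_{\max}^2},\frac12\Big\}\,\theta^{-4/3}.$$

For the last inequality, use the first summand if $B\le\theta^{-1/3}$ and the second otherwise. On the other hand, selecting $\{1,2\}$ with $R=4$ gives total batchsize $2$, so

$$\mathcal C^{opt}\le c_1+\frac{c_2}{2\epsilon_{\max}^2}+c_3+c_4\lambda_{\max}^2+4.$$

The ratio in the statement is therefore at least a positive constant times $\theta^{-1/3}$. Let $\theta\to0$. ∎

*Remark 2:* The alternative cost in [1, (25)] has $1/\epsilon_k$ in place of $1/\epsilon_k^2$. For that cost, the proof of Theorem 2 holds with $E$ in place of $E^2$, so the printed factor $M_0$ is valid.

## IV. Discussion on Convergence With Differential Privacy

The cost (2) is motivated by the convergence bound in [1, Theorem 2]. Let $F_k$ be the local losses on $\mathbb R^d$, and let $F$ be the global loss, with minimizer $w^*$. All sums in this section run over $\mathcal N^*$. From a fixed $w^0$, training performs the updates

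$$w^{\tau+1}=w^\tau-\eta\sum_kp_kg_k^\tau+\sum_kp_kn_k^\tau.$$

Here $g_k^\tau$ is a mini-batch gradient clipped at norm $C$. The noises $n_k^\tau$ are fresh independent centered Gaussians with covariance $\sigma_k^2I_d$, where

$$\sigma_k=\frac{2\sqrt{2\ln(1.25/\delta)}\,\eta CT}{B_k\epsilon_k}.$$

The hypotheses of [1] need two adjustments. First, they require losses that are both Lipschitz and strongly convex, which is impossible on all of $\mathbb R^d$. We therefore bound the gradient only along the iterates. Second, clipping must be restricted. With identical quadratic losses and exact gradients, the iterates stop moving as $C\to0$, while the claimed bound still contracts.

***Assumption 1:*** The following hold, with $0<\mu\le\rho$:

1. $\nabla F$ is $\rho$-Lipschitz, and $\|\nabla F(w)\|^2\ge2\mu(F(w)-F(w^*))$ for all $w$.
2. $\|\nabla F_k-\nabla F\|\le\lambda_k$ everywhere, and $\mathbb E\|\nabla F(w^\tau)\|\le\beta$ for $\tau<T$.
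3. Given the past, $g_k^\tau$ has mean $\nabla F_k(w^\tau)$ and mean squared deviation at most $\psi^2/B_k$.

The first condition follows from the smoothness and strong convexity assumed in [1]. The third follows from its sampling assumptions when clipping is inactive.

***Theorem 3:*** Under Assumption 1 and for $0<\eta<1/\rho$,

$$\mathbb EF(w^T)-F(w^*)\le\phi^T\Theta+(1-\phi^T)\Big(\kappa_1\sum_k\frac{T^2}{B^2\epsilon_k^2}+\kappa_2'\frac{|\mathcal N^*|\psi^2}{B}+\kappa_3\Lambda\Big), \tag{8}$$

where $\Theta=F(w^0)-F(w^*)$, $\phi=1-2\mu\eta(1-\rho\eta)$, $\bar\lambda=\sum_kp_k\lambda_k$, and

$$\kappa_1=\frac{2\rho\eta dC^2\ln(1.25/\delta)}{\mu(1-\rho\eta)},\qquad\kappa_2'=\frac{\rho\eta}{4\mu(1-\rho\eta)},\qquad\kappa_3=\frac1{1-\phi},$$

$$\Lambda=\frac\eta2\sum_kp_k\lambda_k^2+\eta\beta\bar\lambda+\rho\eta^2\bar\lambda^2.$$

*Proof:* Condition on the past and put $v=\nabla F(w^\tau)$. The aggregate gradient has mean $v+b$ with $\|b\|\le\bar\lambda$. By convexity of the squared norm, its mean squared deviation is at most $\sum_kp_k\psi^2/B_k=|\mathcal N^*|\psi^2/B$. Set

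$$V=\frac{\rho\eta^2|\mathcal N^*|\psi^2}{2B}+\frac{\rho d}2\sum_kp_k^2\sigma_k^2.$$

Smoothness gives $F(w+h)\le F(w)+\langle\nabla F(w),h\rangle+\rho\|h\|^2/2$. So the conditional expected change in $F$ is at most

$$-\eta\langle v,v+b\rangle+\frac{\rho\eta^2}2\|v+b\|^2+V\le-\eta(1-\rho\eta)\|v\|^2+\eta\bar\lambda\|v\|+\rho\eta^2\bar\lambda^2+V.$$

Write $\Delta_\tau=\mathbb EF(w^\tau)-F(w^*)$. Taking expectations and using conditions 1 and 2 gives $\Delta_{\tau+1}\le\phi\Delta_\tau+\Lambda+V$. Since $1/2\le\phi<1$, iteration yields

$$\Delta_T\le\phi^T\Theta+(1-\phi^T)\frac{\Lambda+V}{1-\phi}.$$

Substituting $\sigma_k$ gives (8). ∎

*Remark 3:* The bound printed in [1] has $\kappa_2=\rho\mu/(\mu(1-\rho\eta))$ in place of $\kappa_2'$, and is otherwise identical. It follows from (8) whenever $\eta\le4\mu$, which holds for the values reported in its experiments. We do not claim the printed constant in general.

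## V. Related Work

*Asymmetric Contests:* After rescaling utilities, the client game is Tullock's lottery contest [2] with unequal linear costs. Its equilibrium goes back to Hillman and Riley [5]; see also Stein [6] and Fang [7]. Matros [8] proves uniqueness and studies the addition of a player, so the content of Corollary 1 is also classical. Yang et al. [9] use the sorted admission rule in crowdsensing.

The reduction to one equation for the total comes from Szidarovszky and Okuguchi [10] and Cornes and Hartley [3]. Equations (5) and (6) appear in [4] and in the recent work of Díaz-García et al. [11]. The latter also uses first-order conditions and a monotone root, followed by a sorted case analysis to evaluate that root. Our contribution is the direct derivation and solution of these equations. The proofs of [1] are in a supplement that we have not seen, so our comparison is with [4] and [11].

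*Threshold Equations:* Equations such as (6) also arise in projection onto a simplex, where bounding the threshold by subset averages is a familiar device; see Condat [12]. Formula (3) applies that idea to contests, and we claim no priority for the formula itself.

*Convergence and Client Selection:* Section IV follows the standard descent argument under the Polyak–Łojasiewicz condition [13], which Ajalloeian and Stich [14] develop for biased gradients. The server's algorithm, and the idea of comparing pools by conversion rate and response time, are due to [1].

## VI. Conclusion

The equilibrium theorem of Huang et al. follows in full from the factorization (4) and the subset maximum (3). The same maximum gives the monotonicity of the conversion rate, justifies the equilibrium algorithm, and supplies the comparison needed for client selection. Their approximation and convergence bounds also have short proofs, subject to the corrections and assumptions stated in Theorems 2 and 3.
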